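\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cR}{\mathcal{R}}

\begin{document}
\title{Finite sums of product forms for a dense class of random walks in the orthant}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Queueing models lead to random walks in $\ZZ_+^d$, and for $d\geq2$ only special ones are known to have an invariant measure that is a finite sum of product-form terms. We show that such walks are dense in every dimension. Take any walk with bounded jumps that is homogeneous in the interior and along the boundary faces, and any $\varepsilon\in(0,1)$. A fraction $\varepsilon$ of its steps can be replaced by independent batch jumps so that the equilibrium distribution becomes exactly a finite sum of product forms. The batch law is the same in all states, and is a finite mixture of products of phase-type laws. For parallel queues with integer increments of finite negative mean, the perturbation can also be made small in mean. The added jumps are long and unbounded above, and an example shows that no bound independent of $\varepsilon$ can be imposed on them.
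\end{abstract}

\section{Introduction}\label{intro}
Many queueing problems can be modelled as random walks on the grid $\ZZ_+^d$. The most convenient outcome of their analysis is an equilibrium distribution of the form
\begin{equation}\label{sum}
\pi[m]=\sum_{\gamma\in\Gamma}c_\gamma\,\gamma_1^{m_1}\cdots\gamma_d^{m_d}\qquad\text{for all }m\in\ZZ_+^d,
\end{equation}
where $\Gamma\subset\mathbb C^d$ is finite and $0<|\gamma_i|<1$. We call \eqref{sum} a \emph{finite sum of product forms}. In this work we ask how large the class of walks with such a distribution is.

The compensation approach of Adan, Wessels and Zijm \cite{awz} builds series of product-form terms for nearest-neighbour walks in the quarter plane. It requires that there are no interior transitions to the North, North-East and East. In higher dimensions this restriction is imposed in every coordinate plane \cite{hout}.

Our starting point is the paper of Adan and Dimitriou \cite{ad}. Prompted by the alternating service model of \cite{devos}, they found a class of planar walks that do move North and East, and whose invariant measure is a sum of three product forms. The class is defined by four conditions on the transition probabilities, and their procedure fails for three close variants of the model. They asked about more terms, higher dimensions, longer jumps and Markov modulation. Bruneel and Devos \cite{bd} found further solvable families of two parallel queues with batch arrivals. Chen, Boucherie and Goseling \cite{chen1,chen2} gave necessary conditions for \eqref{sum}, and a detection algorithm, for a class of planar nearest-neighbour walks. For reflected Brownian motion in a wedge, Dieker and Moriarty \cite{dm} showed that a finite sum of exponentials occurs exactly when a certain ratio of angles is a nonpositive integer.

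A related line of work modifies a given model until it becomes solvable. Miyazawa and Taylor \cite{mt} add batch arrivals at empty nodes. In \cite{chen2} the boundary transitions are changed, and in \cite{bai} the new rates may be inhomogeneous. These modifications lead to bounds. As far as we know, it has not been shown that a homogeneous modification can be taken arbitrarily small, even for $d=2$.

This literature suggests that \eqref{sum} needs special structure. In one dimension it is different. Phase-type laws are dense, and they give rational equilibrium transforms \cite{asm}, so every single queue is close to a solvable one. For two queues this argument breaks down, since even nearest-neighbour input can give an irrational generating function \cite{fh}. Our goal is to show that its conclusion nevertheless holds in all dimensions.

\paragraph{Contribution.} We prove the following.
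\begin{enumerate}
\item Every walk in $\ZZ_+^d$ with bounded jumps, homogeneous in the sense of Section \ref{model}, acquires an equilibrium distribution of the form \eqref{sum} when it is mixed with a suitable, arbitrarily rare, stream of phase-type batch jumps (Theorem \ref{main}). No direction is forbidden, and no relation between interior and boundary transitions is assumed. The law of the batches does not depend on the state. Finite Markov modulation can be included (Proposition \ref{mod}).
\item For $d$ parallel queues with arbitrarily dependent integer increments of finite negative mean, the increment laws that lead to \eqref{sum} are dense for convergence in total variation together with the first moment (Theorem \ref{parallel}).
\item For two parallel queues, denseness fails if the range of the jumps is fixed in advance (Proposition \ref{obst}).
\end{enumerate}

The paper is organized as follows. Section \ref{model} describes the model, develops the construction step by step, and ends with the main result. Section \ref{examples} treats queueing examples. Section \ref{discussion} discusses the role of long jumps, modulation, and open questions.

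\section{The model and the equilibrium equations}\label{model}
We write $|m|=\sum_i|m_i|$, $z^m=\prod_iz_i^{m_i}$ and $\one=(1,\dots,1)$. A sequence $f[m]$ is identified with its generating function $f(z)=\sum_mf[m]z^m$. Rational functions are expanded about the origin, and $[f]_+$ is obtained from $f$ by deleting all terms with a negative exponent. For a power series and $\rho>1$, put $\|f\|_\rho=\sum_m|f[m]|\rho^{|m|}$. Let $\cR_\rho$ be the linear span of the products $\prod_if_i(z_i)$ of rational functions without poles in $|z_i|\leq\rho$.

A \emph{random walk in the orthant} is a Markov chain on $\ZZ_+^d$ whose transition matrix satisfies, for some integer $b\geq1$,
\[
P(m,m+j)=q_{m\wedge b}(j),\qquad q_l(j)=0\ \text{ if }\max_i|j_i|>b,
\]
where $(m\wedge b)_i=\min(m_i,b)$. The walks of \cite{ad} have $d=2$ and $b=1$.

For a law $H$ on $\ZZ^d$, let $\cL_H$ be the transition matrix of the Lindley step $m\mapsto(m+\xi)^+$. Here $\xi$ has law $H$, and the positive part is taken componentwise. Thus a batch is added to or removed from each queue. We extend $\cL_H$ linearly to finite measures $H$.

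A law on $\ZZ$ is of \emph{phase type} if a translate of it is the law of the absorption time of a finite Markov chain. Point masses are included. We use the fact that a law on $\ZZ_+$ is of phase type if its generating function is rational and has a unique pole of minimal modulus \cite{oc,soi}. A \emph{phase-type mixture} is a finite mixture of products of $d$ phase-type laws.

We study the perturbed chain $\widetilde P=(1-\eta)P+\eta\cL_H$. Its equilibrium equations are
\begin{equation}\label{bal}
\pi-(1-\eta)\,\pi P=\eta\,\pi\cL_H .
\end{equation}
For $m\geq0$ the inequalities $u^+\leq m$ and $u\leq m$ are equivalent. Hence, if $\nu$ is summable and the support of $H$ is bounded below,
\begin{equation}\label{lind}
\frac{(\nu\cL_H)(z)}{\prod_i(1-z_i)}=\left[\frac{H(z)\nu(z)}{\prod_i(1-z_i)}\right]_+ .
\end{equation}

The added jumps will have length of order $k$, where $k$ is a large integer. We treat two cases together.
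\medskip

\noindent\textbf{Case A:} $P$ is arbitrary and $\eta\in(0,1)$ is fixed. Choose $R>1$ with $(1-\eta)R^{bd}<1$, and put $\beta_i=0$.
\medskip

\noindent\textbf{Case B:} $P=\cL_X$, where $\xi\sim X$ has finite support and $\EE\xi_i=-\mu_i<0$. The rate is $\eta=c/k$ with $c>0$ fixed. Choose $y>1$ with $\EE y^{\xi_i}\leq1$ for all $i$, and $R>1$ with $R^{2d}<y$. Put $\beta_i=\mu_i/c$.
\medskip

We recall two standard facts \cite{asm}. Let $S_n$ be the partial sums of independent increments with finite negative means. The Lindley chain started at $0$ is distributed at time $n$ as $\max_{l\leq n}S_l$, and its equilibrium distribution is that of $W=\sup_{n\geq 0}S_n$, both taken componentwise. Moreover, $y>1$ and $\EE y^{\xi_i}\leq1$ imply $\mathbb P(W_i\geq n)\leq y^{-n}$. In Case B this gives $\EE R^{2|W|}<\infty$.

In both cases put
\[
r=\sqrt R,\qquad \rho=r^{1/(2d+1)},\qquad w(s)=1+\sum_i\beta_is_i .
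\]
Fix $\alpha\in(\frac12,1)$ close to $1$, and then an integer $L>4$, such that
\begin{equation}\label{alpha}
\lambda_L<1,\qquad \lambda_4>1+d\max_i\beta_i,\qquad\text{where }\ \lambda_l=e^{-l\alpha}\frac{2-\alpha}{2(1-\alpha)} .
\end{equation}
A small $\sigma\in(0,\frac12)$ is fixed next, and $k$ is chosen last. Limits refer to $k\to\infty$, and constants $C$ never depend on $k$.

\subsection{The compensation procedure}\label{proc}
In the usual procedure, compensation terms are added to the solution. Here they are added to the jump law $H$. The steps are as follows.
\begin{enumerate}
\item We restart the walk at rate $\eta$ from a combination of $3^d$ products of geometric laws and point masses. Truncating the resulting equilibrium gives a candidate $\pi$ of the form \eqref{sum}. The $3^d$ coefficients are used to make its numerator vanish at prescribed points; see Proposition \ref{init}.
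\item We seek $H$ such that one Lindley step carries $\pi$ to the restart measure, corrected for the truncation error. The initial term $H_0$ is built from geometric laws that start far below zero. By lack of memory, it sees the numerator of $\pi$ at finitely many points only. It produces $2^d$ of the required terms.
\item A first compensation step produces the other $3^d-2^d$ terms. A second one removes the truncation error exactly, with finitely many further terms; see Lemma \ref{div}.
\item The compensation terms are signed, but $H_0$ dominates them, so $H$ is nonnegative; see Proposition \ref{comp}.
\end{enumerate}

For a number or a vector $t$, write $x_t=e^{t/k}$, componentwise. For $s>0$ let $g_s(z)=(x_s-1)/(x_s-z)$, the generating function of a geometric law. Put
\begin{gather*}
a(z)=\frac1{g_\alpha(z)g_2(z)},\qquad A(z)=\prod_ia(z_i),\qquad \Delta(z)=A(z)\prod_i(1-z_i),\\
B(z)=\prod_i\frac{1-(z_i/R)^k}{1-R^{-k}},\qquad Z=\{0,\alpha,2\}^d .
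\end{gather*}
For $v\in\mathbb R^Z$ define
\[
\Phi_v(z)=\sum_{\tau\in Z}v_\tau\prod_{i:\,\tau_i\neq0}g_{\tau_i}(z_i),\qquad U_v=A\Phi_v,\qquad p_v(t)=\sum_{\tau\in Z}v_\tau\prod_ip_{\tau_i}(t_i),
\]
where $p_0(t)=(1-t/\alpha)(1-t/2)$, $p_\alpha(t)=1-t/2$ and $p_2(t)=1-t/\alpha$. Let $\mathcal P$ be the space of real polynomials of degree at most two in each variable. Then $U_v\in\mathcal P$, and $v\mapsto p_v$ is an isomorphism onto $\mathcal P$. So is $v\mapsto\tilde p_v$, where $\tilde p_v\in\mathcal P$ is defined by $\tilde p_v(s)=p_v(s)/w(s)$ for $s\in Z$.

\begin{lemma}[The restarted walk]\label{restart}
For large $k$ there are real power series $M_v$, linear in $v$, with $\|M_v\|_R\leq Ck^{2d}|v|$ and
\begin{equation}\label{res}
M_v/A-(1-\eta)(M_v/A)P=\eta\,U_v/A .
\end{equation}
Moreover, $U_v(x_t)\to p_v(t)$ and $M_v(x_t)\to\tilde p_v(t)$, locally uniformly in $t\in\mathbb C^d$.
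\end{lemma}
\begin{proof}
For $\tau\in Z$ let $I(\tau)=\{i:\tau_i\neq0\}$, with complement $J(\tau)$. Let $\mathcal V$ be the Banach space of families $f=(f_\tau)_{\tau\in Z}$, where $f_\tau$ is a real power series in the variables $z_i$, $i\in J(\tau)$, with norm $\|f\|=\sum_\tau\|f_\tau\|_R$. It contains $\mathbb R^Z$ as the families of constants. Put
\[
\Phi_f=\sum_\tau f_\tau\prod_{i\in I(\tau)}g_{\tau_i}(z_i),\qquad \bar f=(f_\tau(\one))_{\tau\in Z}.
\]
The polynomials $a$, $ag_\alpha$ and $ag_2$ have coefficients $O(k^2)$, and $1/g_s(x_t)=1-t/s+O(1/k)$. Therefore, locally uniformly in $t$,
\begin{equation}\label{macro}
\|A\Phi_f\|_R\leq Ck^{2d}\|f\|,\qquad (A\Phi_f)(x_t)=p_{\bar f}(t)+O(\|f\|/k).
\end{equation}
This proves the claim on $U_v$.

We have $\nu P=\sum_{l,j}q_l(j)(E_{l_1,j_1}\otimes\cdots\otimes E_{l_d,j_d})\nu$, where in one variable
\begin{equation}\label{elem}
E_{l,j}\nu=\nu[l]z^{l+j}\quad(l<b),\qquad E_{b,j}\nu=z^j\Big(\nu-\sum_{l<b}\nu[l]z^l\Big).
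\end{equation}
Both $E_{l,j}g_s$, for $l<b$, and $E_{b,j}g_s-x_s^jg_s$ are polynomials of degree less than $2b$ with coefficients $O(1/k)$. Hence $\Phi_fP=\Phi_{(\mathcal D+\mathcal E)f}$ for two operators on $\mathcal V$ with the following properties.
\begin{itemize}
\item $\mathcal E$ has norm $O(1/k)$, and maps the component $\tau$ into components $\tau'$ with $I(\tau')\subsetneq I(\tau)$.
\item $\mathcal D$ is block diagonal. Its block $\tau$ moves the coordinates in $J(\tau)$ as $P$ does when those in $I(\tau)$ are at least $b$, and gives a jump $j$ the extra weight $x_\tau^j$.
\end{itemize}

We claim that $\mathcal K=(1-(1-\eta)\mathcal D)^{-1}$ exists and has norm at most $C/\eta$. In Case A this follows from $\|\mathcal D\|\leq R^{bd}$, which holds once $x_2\leq R$. In Case B, let $W_n^m$ be the Lindley chain of the coordinates in $J(\tau)$, started at $m$. Then $W_n^m\leq m+W_n^0$. Also $X(x_{2\tau})\leq1$ for large $k$, because the means are negative. By the Cauchy--Schwarz inequality, the block $\tau$ of $\mathcal D^n$ has norm
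\[
\sup_mR^{-|m|}\,\EE\big[x_\tau^{S_n}R^{|W_n^m|}\big]\leq X(x_{2\tau})^{n/2}\big(\EE R^{2|W|}\big)^{1/2}\leq C,
\]
and the claim follows.

Since $(\mathcal K\mathcal E)^{d+1}=0$ and $\eta k$ is bounded away from zero, the operator
\[
\mathcal G=\eta\big(1-(1-\eta)(\mathcal D+\mathcal E)\big)^{-1}=\eta\sum_{n=0}^d\big((1-\eta)\mathcal K\mathcal E\big)^n\mathcal K
\]
is bounded uniformly in $k$. Put $M_v=A\Phi_{\mathcal Gv}$. Then \eqref{res} and the norm bound hold. By \eqref{macro}, it remains to show that $M_v(x_s)\to p_v(s)/w(s)$ for $s\in Z$.

In Case A, $f=\mathcal Gv$ satisfies $f-(1-\eta)\mathcal Df=\eta v+O(1/k)$. The rows of each block of $\mathcal D$ sum to $1+O(1/k)$. Thus $\bar f=v+O(1/k)$, as required.

In Case B, \eqref{lind} turns \eqref{res} into
\[
\big[(1-(1-\eta)X)M_v/\Delta\big]_+=\eta\,U_v/\Delta .
\]
By inclusion and exclusion, the terms deleted on the left form a finite sum of functions, each a Laurent polynomial in some variable $z_i$. Multiplied by $\Delta$, such a function is holomorphic for $0<|z_j|<R$ and has the factor $(1-z_i)a(z_i)$. So it vanishes at $x_s$, and
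\[
\big(1-(1-\eta)X(x_s)\big)M_v(x_s)=\eta\,U_v(x_s).
\]
Finally, $X(x_s)=1-\sum_i\mu_is_i/k+O(k^{-2})$, so $(1-(1-\eta)X(x_s))/\eta\to w(s)$.
\end{proof}

We choose the restart measure so that the numerator approaches
\[
p_*(t)=\prod_i(1-t_i)\Big(1-\frac{t_i}{2+\sigma}\Big).
\]
This polynomial has no zero on $Z$.

\begin{proposition}[Initial solution]\label{init}
For large $k$ there are $\kappa\in\mathbb R^Z$, a real polynomial $N$ of degree at most $k$ in each variable, and a real $u\in\cR_r$, such that $U=U_\kappa$ and $\pi=N/(AB)$ have the following properties.
\begin{enumerate}
\item[(i)] $\pi-(1-\eta)\pi P=\eta(U+u)/A$, with $\|N\|_r\leq k^C$ and $\|u\|_r\leq k^Cr^{-k}$.
\item[(ii)] $\pi(\one)=1$, and $N(x_s)=0$ for each $s\in\{0,\alpha,1\}^d$ with a coordinate equal to $1$.
\item[(iii)] $N(x_t)\to p_*(t)$ locally uniformly, and $w_k(s):=U(x_s)/N(x_s)\to w(s)$ for $s\in Z$. In Case A, $\kappa_0\to(2\alpha/(2+\sigma))^d$.
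\item[(iv)] $\pi$ has the form \eqref{sum}, with each $\gamma_i$ in $\{e^{-\alpha/k},e^{-2/k}\}\cup\{\zeta/R:\zeta^k=1\}$.
\end{enumerate}
\end{proposition}
\begin{proof}
Let $N_v$ be $M_v$ truncated to degree $k$ in each variable. Since $R=r^2$,
\[
\|N_v-M_v\|_r\leq r^{-k}\|M_v\|_R,
\]
so $N_v(x_t)\to\tilde p_v(t)$ as well. A member of $\mathcal P$ is determined by its values on $\{0,\alpha,1\}^d$. Hence the linear maps $v\mapsto(N_v(x_s))_{s\in\{0,\alpha,1\}^d}$ converge to an isomorphism. For large $k$ we can therefore solve
\[
N_\kappa(x_s)=p_*(s),\qquad s\in\{0,\alpha,1\}^d .
\]
The solution $\kappa$ converges to the vector $v$ with $\tilde p_v=p_*$. Taking $N=N_\kappa$ gives (ii) and the first two limits in (iii). In Case A we have $p_v=p_*$, and the coefficients of $\prod_it_i^2$ show that $v_0=(2\alpha/(2+\sigma))^d$.

Define $u$ by the equation in (i). By \eqref{res},
\[
\eta u=e-(1-\eta)A\cdot\big((e/A)P\big),\qquad e=N/B-M_\kappa .
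\]
As $\|1/B-1\|_r\leq Cr^{-k}$, we have $\|e\|_r\leq k^Cr^{-k}$. The function $1/a$ is a probability generating function. So, by \eqref{elem}, each map $f\mapsto aE_{l,j}(f/a)$ has norm $O(k^2)$ for $\|\cdot\|_r$ and preserves $\cR_r$. Taking tensor products, $f\mapsto A\cdot((f/A)P)$ has norm $O(k^{2d})$ and preserves $\cR_r$. This bounds $u$. Applied to $f=N/B$ in (i), it also shows that $u\in\cR_r$.

In each variable, $AB$ has $k+2$ simple zeros and $N$ has smaller degree. Partial fractions give (iv).
\end{proof}

To remove the error $u$ one would like to divide by $N$. But $N$ may vanish on the unit torus, and $1/N$ is in general not a finite sum of products. The next lemma avoids both problems. Its duality argument is a quantitative, discrete version of the one Malgrange \cite{mal} used to approximate solutions of differential equations by exponential polynomials.

\begin{lemma}[Division]\label{div}
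Let $N$ be a polynomial in $n\leq d$ variables, of degree at most $k$ in each. Suppose that $\|N\|_r\leq\Lambda$ and $|N(\one)|\geq1/\Lambda$, where $\Lambda\geq1$. For every $F\in\cR_r$ there is $Q\in\cR_\rho$ with
\[
[z^{-k\one}QN]_+=F,\qquad \|Q\|_\rho\leq C\Lambda^C\rho^{2kn}\|F\|_r .
\]
Here $C$ depends only on $d$ and $r$. If $N$ and $F$ are real, $Q$ can be taken real.
\end{lemma}
\begin{proof}
We may assume $n\geq1$ and $F\neq0$. Let $\Omega=\{\gamma\in\mathbb C^n:|\gamma_i|<1/\rho\text{ for all }i\}$. For $Q\in\cR_\rho$ and $f$ holomorphic on $\Omega$, put $\langle Q,f\rangle=\sum_mQ[m]f[m]$. By partial fractions, this identifies $\cR_\rho$ with the finite linear combinations of derivatives evaluated at points of $\Omega$. Put
\[
TQ=[z^{-k\one}QN]_+,\qquad N^*(\gamma)=\gamma^{k\one}N(1/\gamma_1,\dots,1/\gamma_n).
\]
Then $N^*$ is a nonzero polynomial, and $\langle TQ,f\rangle=\langle Q,N^*f\rangle$.

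Let $\mathcal O$ be the ring of holomorphic germs at a point of $\Omega$, with maximal ideal $\mathfrak m$. If $N^*$ vanishes there to order $o$, multiplication by $N^*$ is an injection $\mathcal O/\mathfrak m^l\to\mathcal O/\mathfrak m^{l+o}$ for every $l$. Its transpose is onto. Hence there is $Q_0\in\cR_\rho$ with $TQ_0=F$.

It remains to bound the distance $\delta$ from $Q_0$ to $\ker T\subset\cR_\rho$ in the norm $\|\cdot\|_\rho$. By the Hahn--Banach theorem there is a power series $G$, with $|G[m]|\leq\rho^{|m|}$, that annihilates $\ker T$ and has $\langle Q_0,G\rangle=\delta$. It is holomorphic on $\Omega$. At any point of $\Omega$, every functional on $\mathcal O/(N^*\mathcal O+\mathfrak m^l)$ belongs to $\ker T$. Thus $G\in N^*\mathcal O+\mathfrak m^l$ for all $l$, and Krull's intersection theorem gives $G\in N^*\mathcal O$. So $f=G/N^*$ is holomorphic on $\Omega$. By Cauchy's estimates,
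\[
\delta=\langle Q_0,N^*f\rangle=\langle F,f\rangle\leq\|F\|_r\max_{|\gamma_i|=1/r}|f(\gamma)| .
\]

We now use twice that the logarithm of the modulus of a holomorphic function is at most its Poisson integral over the distinguished boundary of a polydisc. The function $h=\log(\Lambda/|N|)$ is nonnegative for $|z_i|\leq r$, and $h(\one)\leq2\log\Lambda$. The Poisson kernel of the torus $|z_i|=\rho^2$ at $\one$ is bounded below. So the mean of $h$ over this torus is at most $C\log\Lambda$. On the torus $|\gamma_i|=\rho^{-2}$ we have $|G|\leq(1-1/\rho)^{-n}$, whence
\[
\log|f(\gamma)|\leq C+2kn\log\rho+h(1/\gamma_1,\dots,1/\gamma_n).
\]
Since $1/r<\rho^{-2}$, the Poisson kernel of this torus is bounded above at the points with $|\gamma_i|=1/r$. There we get $|f|\leq C\Lambda^C\rho^{2kn}$, which proves the bound. In the real case, take real parts of the coefficients of $Q$.
\end{proof}

\begin{proposition}[Compensation steps]\label{comp}
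If $\sigma$ is small enough, then for all large $k$ there is a positive multiple $H$ of a phase-type mixture such that
\[
\pi\cL_H=(U+u)/A .
\]
Moreover, $H[j]>0$ whenever $j\geq-4k\one$, and $\sum_j|j|H[j]\leq8d(L+1)k\,H(\one)$.
\end{proposition}
\begin{proof}
We take $H=B\cdot(H_0+H_1+H_2)$. By \eqref{lind}, the equation to be solved is
\begin{equation}\label{target}
\big[(H_0+H_1+H_2)N/\Delta\big]_+=U/\Delta+u/\Delta .
\end{equation}

\emph{Preparation.} In one variable, for $f\in\cR_r$,
\[
\frac{f(z)}{(1-z)a(z)}=\sum_{s\in\{0,\alpha,2\}}\frac{\omega_sf(x_s)}{1-z/x_s}+f_\infty(z).
\]
The numbers $\omega_0=1$, $\omega_\alpha=-g_2(x_\alpha)/x_\alpha$ and $\omega_2=-g_\alpha(x_2)/x_2$ are bounded. The remainder is
\[
f_\infty=-(x_\alpha-1)(x_2-1)\,\partial_{x_0}\partial_{x_\alpha}\partial_{x_2}f,\qquad \partial_xf=\frac{f(z)-f(x)}{z-x}.
\]
It vanishes if $f$ is a polynomial of degree at most two, and $\|\partial_xf\|_r\leq\|f\|_r/(r-x)$. For $s\in Z$ put $\omega_s=\prod_i\omega_{s_i}$ and $\psi_s=\prod_i(1-z_i/x_{s_i})^{-1}$. Expanding in every variable gives
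\begin{equation}\label{pf}
\frac U\Delta=\sum_{s\in Z}\omega_sw_k(s)N(x_s)\psi_s,\qquad
\frac u\Delta=\sum_{J,s}\frac{F_{J,s}(z_J)}{\prod_{i\notin J}(1-z_i/x_{s_i})} .
\end{equation}
In the second sum $J\subset\{1,\dots,d\}$ and $s\in\{0,\alpha,2\}^{J^c}$. Each $F_{J,s}\in\cR_r$ is real, with $\|F_{J,s}\|_r\leq C\|u\|_r$.

Next, let $f_1,\dots,f_d$ be rational functions that are $O(z^{-k})$ at infinity. Suppose that the nonzero poles $\zeta$ of $f_i/((1-z)a)$ are simple, with principal parts $c_{i,\zeta}/(1-z/\zeta)$. Then
\begin{equation}\label{rule}
\Big[\prod_if_i(z_i)\,\frac N\Delta\Big]_+=\sum_{\zeta_1,\dots,\zeta_d}N(\zeta_1,\dots,\zeta_d)\prod_i\frac{c_{i,\zeta_i}}{1-z_i/\zeta_i}.
\end{equation}
For a monomial $N$ this is the partial fraction expansion in each variable, which has no polynomial part. The general case follows by linearity. If $f_i$ is regular at $x_s$, where $s\in\{0,\alpha,2\}$, then $c_{i,x_s}=\omega_sf_i(x_s)$.

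\emph{The initial term.} For $l\in\{4,L\}$ consider the probability law
\[
h_l(z)=z^{-lk}\frac{g_1(z)}{g_2(z)}=z^{-lk}\,\frac{1+x_1g_1(z)}{1+x_1}.
\]
It satisfies $h_l(x_0)=1$, $h_l(x_\alpha)\to\lambda_l$ and $h_l(x_2)=0$. Its only nonzero pole is $x_1$. Put
\[
H_0=\sum_{l\in\{4,L\}^d}\theta_l\prod_ih_{l_i}(z_i),
\]
with the $\theta_l$ determined by $H_0(x_s)=w_k(s)$ for $s\in\{0,\alpha\}^d$. This linear system converges to an invertible one that does not involve $\sigma$.

The limiting solution is strictly positive. Indeed, $w(s)=d^{-1}\sum_i(1+d\beta_is_i)$. Each summand is a product of functions of one variable whose values at $0$ and $\alpha$ form a pair $(1,\lambda)$ with $\lambda_L<\lambda<\lambda_4$, by \eqref{alpha}. Such a pair is a strictly positive combination of $(1,\lambda_4)$ and $(1,\lambda_L)$. So there is $\theta_*>0$, independent of $\sigma$, with $\theta_l>\theta_*$ for all $l$ and all large $k$.

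Apply \eqref{rule} to $H_0$. The terms in which some $\zeta_i$ equals $x_1$ vanish, by Proposition \ref{init}(ii). Hence
\begin{equation}\label{H0}
[H_0N/\Delta]_+=\sum_{s\in\{0,\alpha\}^d}\omega_sw_k(s)N(x_s)\psi_s .
\end{equation}

The compensation terms will be compared with $h_4$, which satisfies
\begin{equation}\label{low}
h_4[j]\geq(Ck)^{-1}e^{-j/k},\qquad j\geq-4k .
\end{equation}
Call a real rational function $f$ of one variable \emph{dominated} if it has no pole in $0<|z|\leq x_1$ and $|f[j]|\leq h_4[j]/2$ for all $j$. Say that a function has \emph{size at most} $\theta$ if it is a finite sum $\sum_nc_n\prod_if_{n,i}(z_i)$ with dominated factors, real $c_n$ and $\sum_n|c_n|\leq\theta$.

\emph{First compensation step.} Let
\[
D(z)=\prod_{s\in\{0,\alpha,2\}}(z^{-k}-e^{-s})=\sum_{n=0}^3\delta_nz^{-nk},\qquad \chi(t)=\frac{D(x_t)}{k(1-x_t)a(x_t)} .
\]
The singularities of $\chi$ at $0$, $\alpha$ and $2$ are removable. The functions $\chi$ converge locally uniformly to the entire function $-\prod_s(e^{-t}-e^{-s})/(tp_0(t))$, which has no real zero. So $1/\chi$ and its derivative are bounded on $[0,3]$. For $t\in\{0,\alpha\}\cup[2,3]$ define
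\[
\ell_t(z)=\frac{D(z)\,(z/x_t)^{-k}}{k\chi(t)(1-z/x_t)} .
\]
The only nonzero pole of $\ell_t/((1-z)a)$ is $x_t$, with principal part $1/(1-z/x_t)$. The coefficients of $\ell_t$ are
\[
\ell_t[j]=\frac1{k\chi(t)}\sum_{n=0}^3\delta_ne^{-t(n+j/k)}\,1_{\{j\geq-(n+1)k\}} .
\]
For $t\in\{0,\alpha\}$ they vanish when $j\geq-k$, because $D(x_t)=0$. Together with \eqref{low}, this gives
\begin{equation}\label{ell}
|\ell_t[j]|\leq Ch_4[j]\ \ \text{for all these }t,\qquad |\ell_t[j]-\ell_2[j]|\leq C(t-2)h_4[j]\ \ \text{for }t\in[2,3],
\end{equation}
with $C$ independent of $\sigma$.

Let $s\in Z\setminus\{0,\alpha\}^d$, and choose $i=i(s)$ with $s_i=2$. When this coordinate moves from $2$ to $2+2\sigma$, the polynomial $p_*$ changes sign. By Proposition \ref{init}(iii), for large $k$ there is $t(s)\in(2,2+2\sigma)$ such that $N(x_{s'})=0$, where $s'$ is $s$ with $s_i$ replaced by $t(s)$. Put
\[
H_1=\sum_{s\in Z\setminus\{0,\alpha\}^d}\omega_sw_k(s)\,\big(\ell_2-\ell_{t(s)}\big)(z_{i(s)})\prod_{j\neq i(s)}\ell_{s_j}(z_j).
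\]
In \eqref{rule}, the product containing $\ell_{t(s)}$ contributes a multiple of $N(x_{s'})=0$. Thus
\begin{equation}\label{H1}
[H_1N/\Delta]_+=\sum_{s\in Z\setminus\{0,\alpha\}^d}\omega_sw_k(s)N(x_s)\psi_s .
\end{equation}
By \eqref{ell} and $w_k\to w$, the size of $H_1$ is at most $C\sigma$ for large $k$, with $C$ independent of $\sigma$. We require $C\sigma\leq\theta_*/2$.

\emph{Second compensation step.} For each pair $(J,s)$ in \eqref{pf}, let $N_{J,s}(z_J)$ be $N$ with $z_i=x_{s_i}$ for $i\notin J$. Its $r$-norm is at most $k^C$. Its value at $\one$ converges to a value of $p_*$ on $Z$, which is nonzero. Lemma \ref{div} gives a real $Q_{J,s}\in\cR_\rho$ with
\[
[z_J^{-k\one}Q_{J,s}N_{J,s}]_+=F_{J,s},\qquad \|Q_{J,s}\|_\rho\leq k^C\rho^{2kd}r^{-k}=k^C\rho^{-k}.
\]
Put
\[
H_2=\Delta\sum_{J,s}z_J^{-k\one}Q_{J,s}(z_J)\prod_{i\notin J}\frac{(z_i/x_{s_i})^{-k}}{1-z_i/x_{s_i}} .
\]
For $0\leq m\leq k$ we have $[z^m(z/x)^{-k}/(1-z/x)]_+=x^m/(1-z/x)$. Hence $[H_2N/\Delta]_+=u/\Delta$. With \eqref{H0} and \eqref{H1}, this proves \eqref{target}.

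The factor $\Delta$ cancels the poles $x_{s_i}$. So $Y=z^{k\one}H_2$ belongs to $\cR_\rho$, and $\|Y\|_\rho\leq k^C\rho^{-k}$. Write $Y$ as a finite sum of products of real rational functions. Split every factor into its Taylor polynomial of one common high degree and a remainder. The products of the Taylor polynomials add up to a truncation of $Y$, which we expand in monomials. In each of the other products, the product of the norms of the factors tends to zero as the degree grows. We obtain a finite representation
\[
Y=\sum_n\prod_if_{n,i}(z_i),\qquad f_{n,i}\in\cR_\rho,\qquad \sum_n\prod_i\|f_{n,i}\|_\rho\leq k^C\rho^{-k}.
\]
Once $x_1<\rho$, \eqref{low} gives $|(z^{-k}f)[j]|\leq Ck\|f\|_\rho\,h_4[j]$. So $H_2$ has size at most $k^C\rho^{-k}$, which is below $\theta_*/2$ for large $k$.

\emph{Positivity.} Absorbing signs into the factors, write $H_1+H_2=\sum_nc_n\prod_if_{n,i}(z_i)$ with dominated factors, $c_n\geq0$ and $\sum_nc_n\leq\theta_*$. Combine the $n$th term with the part $c_n\prod_ih_4(z_i)$ of $H_0$, using
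\[
\prod_ih_4(z_i)+\prod_if_i(z_i)=2^{1-d}\sum_{\substack{\epsilon\in\{\pm1\}^d\\ \epsilon_1\cdots\epsilon_d=1}}\ \prod_i(h_4+\epsilon_if_i)(z_i).
\]
Then $H_0+H_1+H_2$ is a positive combination of products. Each factor lies coefficientwise between $h_l/2$ and $3h_l/2$ for some $l\in\{4,L\}$, and has $x_1$ as its unique nonzero pole of minimal modulus.

Multiplication by $B$ replaces a factor $f[j]$ by $(f[j]-R^{-k}f[j-k])/(1-R^{-k})$. Since $h_l[j-k]\leq Ck\,h_l[j]$, the new factor lies between $h_l/4$ and $2h_l$ for large $k$, and it has the same dominant pole. It is therefore a positive multiple of a phase-type law. The last two assertions follow from these bounds and $\sum_j|j|h_l[j]\leq(l+1)k$.
\end{proof}

\begin{lemma}[Closing step]\label{close}
The measure $H$ is a probability law. The chain $\widetilde P$ is ergodic, and its equilibrium distribution is $\pi$.
\end{lemma}
\begin{proof}
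Propositions \ref{init} and \ref{comp} give \eqref{bal}. Summing over all states and using $\pi(\one)=1$ yields $H(\one)=1$. As $H[j]>0$ for $j\geq-4k\one$, the chain is irreducible and aperiodic. The sequence $\pi$ is real, summable and invariant. So $|\pi|\leq|\pi|\widetilde P$, and equality holds because the total masses agree. The positive and negative parts of $\pi$ are therefore invariant. They have disjoint supports, so by irreducibility one of them vanishes. Since $\pi(\one)=1$, it is the negative part.
\end{proof}

\begin{theorem}[Main result]\label{main}
Let $P$ be a random walk in the orthant $\ZZ_+^d$, and let $\varepsilon\in(0,1)$. There is a phase-type mixture $H_\varepsilon$ such that
\[
(1-\varepsilon)P+\varepsilon\cL_{H_\varepsilon}
\]
is ergodic and its equilibrium distribution $\pi_\varepsilon$ is a finite sum of product forms. If $P$ is irreducible and positive recurrent, the $H_\varepsilon$ can be chosen so that $\pi_\varepsilon$ converges in total variation to the equilibrium distribution of $P$ as $\varepsilon\to0$.
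\end{theorem}
\begin{proof}
Use Case A with $\eta=\varepsilon$. Take $\alpha$ so close to $1$, and $\sigma$ so small, that in addition $(2\alpha/(2+\sigma))^d>1-\varepsilon$. Lemma \ref{close} and Proposition \ref{init}(iv) give the first assertion.

The probability law $\nu=\pi_\varepsilon\cL_{H_\varepsilon}=\Phi_\kappa+u/A$ has $\nu[0]=\kappa_0+O(1/k)$. By Proposition \ref{init}(iii), this exceeds $1-\varepsilon$ for large $k$. Iterating \eqref{bal} gives $\pi_\varepsilon=\varepsilon\sum_{n\geq0}(1-\varepsilon)^n\nu P^n$. So $\pi_\varepsilon$ is within $\ell^1$-distance $2\varepsilon$ of $\varepsilon\sum_{n\geq0}(1-\varepsilon)^nP^n(0,\cdot)$. For an irreducible positive recurrent chain these Abel means converge pointwise to the equilibrium distribution, and hence in total variation.
\end{proof}

\section{Queueing examples}\label{examples}
The stream in Theorem \ref{main} is rare, but its jumps may be long enough to change the drift. For parallel queues this can be avoided.

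\subsection{Parallel queues with dependent input}
Consider $d$ queues that evolve as $W_{n+1}=(W_n+\xi_{n+1})^+$, where the vectors $\xi_n$ are independent with law $X$ on $\ZZ^d$. The components of $\xi_n$ may be dependent and unbounded. Call $X$ \emph{stable} if all components have finite negative mean. Let $\pi_X$ be the equilibrium distribution, and put
\[
\operatorname{dist}(X,X')=\sum_j(1+|j|)\,\big|X[j]-X'[j]\big| .
\]

\begin{theorem}\label{parallel}
For every stable $X$ and every $\varepsilon>0$ there is a stable phase-type mixture $X'$ with $\operatorname{dist}(X,X')<\varepsilon$, such that $\pi_{X'}$ is a finite sum of product forms and lies within $\varepsilon$ of $\pi_X$ in total variation.
\end{theorem}
\begin{proof}
We first check the familiar continuity of $X\mapsto\pi_X$. Let $\delta=\operatorname{dist}(X,X')$ be smaller than $\mu=\min_i|\EE\xi_i|$, so that $X'$ is stable. Under a maximal coupling, $\mathbb P(\xi_n\neq\xi_n')\leq\delta$ and $\EE|\xi_n-\xi_n'|\leq\delta$. By the maximal ergodic inequality,
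\[
\sum_{l\leq n}|\xi_l-\xi_l'|\leq\mu n/2\quad\text{for all }n,
\]
except with probability at most $2\delta/\mu$. Choose $n_0$ such that $S_n\leq-(\mu n/2)\one$ for all $n>n_0$, except with probability at most $\varepsilon/2$. The two componentwise suprema then coincide, except with probability at most $\varepsilon/2+(n_0+2/\mu)\delta$.

It therefore suffices to find phase-type mixtures arbitrarily close to $X$ that lead to \eqref{sum}. After moving the far tail of $X$ to the origin, we may assume that $X$ has finite support. Use Case B with small $c$, and with
\[
\alpha=1-c^2,\qquad L=\lceil4\log(1/c)\rceil+1 .
\]
Then $\lambda_4\geq e^{-4}/(2c^2)$ and $\lambda_L\leq e^{-L/2}/c^2<1$, so \eqref{alpha} holds for small $c$. Put $X'=(1-\eta)X+\eta H$. This is a phase-type mixture with $\cL_{X'}=\widetilde P$. By Lemma \ref{close} and Proposition \ref{init}(iv), its equilibrium distribution has the form \eqref{sum}. By Proposition \ref{comp},
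\[
\operatorname{dist}(X,X')\leq\frac ck\big(2+\EE|\xi|\big)+8dc(L+1).
\]
The right side is arbitrarily small if we take $c$ small and then $k$ large.
\end{proof}

Consequently, a condition on stable increment laws that is closed for this distance, and necessary for \eqref{sum}, holds for all stable laws. In particular, no set of directions has to be forbidden.

\subsection{Randomly alternating service}
In the model of \cite{devos,ad}, a server picks a queue at random in each slot, without regard to the queue lengths. Observe the queues just after the service and before the next arrivals. They then follow a Lindley recursion, whose increment is the arrival vector minus the vector of offered services. This remains true with any number of queues and any joint law of the arrivals in a slot. It also remains true with the paired services and the false service initiations of \cite[Section 4]{ad}, for which the procedure of that paper does not apply. Theorem \ref{parallel} covers all these models, provided each arrival rate is below the offered service rate.

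The work-conserving variant in \cite[Section 4]{ad} is not of Lindley type. It is a random walk in the orthant with $b=1$, so Theorem \ref{main} covers it.

\section{Discussion}\label{discussion}
Theorems \ref{main} and \ref{parallel} are existence results. The ratios $\gamma_i$ are explicit and there are at most $(k+2)^d$ terms. However, the coefficients come from the resolvent of the original walk, and $k$ may be very large. We do not propose the construction as a numerical method.

Several questions remain open. Our batch laws have geometric upper tails, and we do not know whether they can have finite support, growing as $\varepsilon\to0$. We also do not know whether the stream in Theorem \ref{main} can be made small in mean for every ergodic walk, or how fast the number of terms must grow.

We close by showing that long jumps are necessary, and that modulation causes no further difficulty.

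\subsection{Jumps of fixed range}
\begin{proposition}\label{obst}
Let $X$ be stable with finite support and $\mathbb P(\xi_i>0)>0$ for all $i$. Let $y_i>1$ be the root of $\EE y_i^{\xi_i}=1$. If $\pi_X$ is a finite sum of product forms, then $X(y_1,\dots,y_d)\leq1$. Consequently, for every $b\geq1$, the laws leading to \eqref{sum} are not dense among the stable laws on $\{-b,\dots,b\}^2$.
\end{proposition}
\begin{proof}
Let $\gamma\in\Gamma$ with $c_\gamma\neq0$. Take a polynomial $f$ that equals $1$ at $\gamma$ and $0$ on the rest of $\Gamma$. Then
\[
c_\gamma\gamma^m=\sum_jf[j]\,\pi_X[m+j]=O(y_i^{-m_i}),
\]
by the tail bound recalled in Section \ref{model}. Hence $|\gamma_i|\leq1/y_i$, and $\pi_X(z)$ is finite for $1\leq z_i<y_i$. For such $z$,
\[
\pi_X(z)=\EE z^{(W+\xi)^+}\geq\EE z^{W+\xi}=\pi_X(z)X(z).
\]
So $X(z)\leq1$, and we let $z_i\uparrow y_i$.

Now consider two queues with simultaneous arrivals \cite{fh}, for which
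\[
X(z)=\lambda z_1z_2+\mu/z_1+\mu/z_2,\qquad \lambda+2\mu=1,\quad 0<\lambda<\mu .
\]
Here $y_1=y_2=\mu/\lambda$, and $X(y_1,y_2)=1+(\mu-\lambda)^2/\lambda>1$. The roots $y_i$ are simple, so the strict inequality persists for all nearby laws on $\{-b,\dots,b\}^2$.
\end{proof}

For this walk, therefore, the laws $H_\varepsilon$ of Theorem \ref{main} cannot be supported in one bounded set as $\varepsilon\to0$.

\subsection{Markov modulation}
Suppose that the walk carries a phase $\varphi\in\{1,\dots,K\}$, and moves from $(m,\varphi)$ to $(m+j,\varphi')$ with probability $q_{m\wedge b}(j;\varphi,\varphi')$, where $\max_i|j_i|\leq b$.

\begin{proposition}\label{mod}
For every $\varepsilon\in(0,1)$ there is a law of a pair $(\xi,\varphi')$, under which $\xi$ given $\varphi'$ is a phase-type mixture, with the following property. If each step is replaced with probability $\varepsilon$ by an independent move $(m,\varphi)\mapsto((m+\xi)^+,\varphi')$, then the chain is ergodic, and its equilibrium probabilities have the form \eqref{sum} in every phase.
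\end{proposition}
\begin{proof}
Use Case A with $\eta=\varepsilon$, replace $\mathcal V$ by $\mathcal V^K$, and restart from $\Phi_v/K$ in each phase. The blocks of $\mathcal D$ still have norm at most $R^{bd}$ and row sums $1+O(1/k)$. So the proofs of Lemma \ref{restart} and Proposition \ref{init} give polynomials $N_\varphi$ of degree at most $k$ in each variable, whose sum $N$ satisfies (ii), (iii) and $\|N\|_r\leq k^C$. The functions $\pi_\varphi=N_\varphi/(AB)$ satisfy (iv) and
\[
\pi_\varphi-(1-\eta)(\pi P)_\varphi=\frac\eta K\,\frac{U+u_\varphi}A,
\]
with real $u_\varphi\in\cR_r$ and $\|u_\varphi\|_r\leq k^Cr^{-k}$. Nothing else about $u$ was used in Proposition \ref{comp}. It therefore gives measures $H_\varphi$ with $(N/(AB))\cL_{H_\varphi}=(U+u_\varphi)/A$. Give the pair $(j,\varphi)$ the weight $H_\varphi[j]/K$. The equilibrium equations then hold, and the proof of Lemma \ref{close} applies.
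\end{proof}

\begin{thebibliography}{99}
\bibitem{ad} I.J.B.F. Adan and I. Dimitriou. A finite compensation procedure for a class of two-dimensional random walks. \emph{Indag. Math.}, 34(5):891--935, 2023. arXiv:2206.05031.
\bibitem{awz} I.J.B.F. Adan, J. Wessels and W.H.M. Zijm. A compensation approach for two-dimensional Markov processes. \emph{Adv. Appl. Probab.}, 25:783--817, 1993.
\bibitem{asm} S. Asmussen. \emph{Applied Probability and Queues}. Springer, second edition, 2003.
\bibitem{bai} X. Bai. \emph{Performance bounds for random walks in the positive orthant}. PhD thesis, University of Twente, 2018.
\bibitem{bd} H. Bruneel and A. Devos. Explicit solutions for coupled parallel queues. \emph{Mathematics}, 12, 2024.
\bibitem{chen1} Y. Chen, R.J. Boucherie and J. Goseling. The invariant measure of random walks in the quarter-plane: representation in geometric terms. arXiv:1207.5335.
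\bibitem{chen2} Y. Chen, R.J. Boucherie and J. Goseling. Invariant measures and error bounds for random walks in the quarter-plane based on sums of geometric terms. arXiv:1502.07218.
\bibitem{devos} A. Devos, J. Walraevens, D. Fiems and H. Bruneel. Analysis of a discrete-time two-class randomly alternating service model with Bernoulli arrivals. \emph{Queueing Syst.}, 96, 2020.
\bibitem{dm} A.B. Dieker and J. Moriarty. Reflected Brownian motion in a wedge: sum-of-exponential stationary densities. \emph{Electron. Commun. Probab.}, 14:1--16, 2009.
\bibitem{fh} L. Flatto and S. Hahn. Two parallel queues created by arrivals with two demands I. \emph{SIAM J. Appl. Math.}, 44:1041--1053, 1984.
\bibitem{hout} G.J. van Houtum, I.J.B.F. Adan, J. Wessels and W.H.M. Zijm. The equilibrium distribution for a class of multi-dimensional random walks. Report, Eindhoven University of Technology, 1994.
\bibitem{mal} B. Malgrange. Existence et approximation des solutions des \'equations aux d\'eriv\'ees partielles et des \'equations de convolution. \emph{Ann. Inst. Fourier}, 6:271--355, 1956.
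\bibitem{mt} M. Miyazawa and P.G. Taylor. A geometric product-form distribution for a queueing network with non-standard batch arrivals and batch transfers. \emph{Adv. Appl. Probab.}, 29:523--544, 1997.
\bibitem{oc} C.A. O'Cinneide. Characterization of phase-type distributions. \emph{Stochastic Models}, 6:1--57, 1990.
\bibitem{soi} M. Soittola. Positive rational sequences. \emph{Theoret. Comput. Sci.}, 2:317--322, 1976.
\end{thebibliography}
\end{document}
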